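# Solving Planted CSPs Below the Refutation Threshold: Monotone Adversaries and Smoothed Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms for planted Boolean constraint satisfaction problems (CSPs) in which most of the instance is written by an adversary who knows the planted assignment and sees the random part of the instance. For every predicate of arity $k\ge 3$, they work polynomially below $n^{k/2}$, the refutation threshold for $k$-SAT.

In the *monotone* model of Feige and Kilian, the adversary adds any number of constraints satisfied by the planted assignment to a random planted instance. We find a satisfying assignment in polynomial time given $\tilde O(n^{k/2-1/6})$ random constraints. For 3-SAT this is $\tilde O(n^{4/3})$, a density at which low-degree sum-of-squares proofs cannot certify the planted solution.

In the *smoothed* model, the instance is worst-case, except that a small constant fraction of the constraints have their negations re-randomized subject to keeping the planted solution. We satisfy all but $\tilde O(n^{(k-1)/2})$ constraints in polynomial time, and all but $\tilde O(n(n/\ell)^{(k-3)/2})$ in time $n^{O(\ell)}$. The exponent $(k-1)/2$ matches known lower bounds for statistical algorithms. The proof includes a general way to turn the absolute error bounds of refutation into relative error bounds.

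## 1 Introduction

Solving a satisfiable CSP such as $k$-SAT is hard in the worst case, even approximately [Hås01]. Random instances are much easier. If the constraints are drawn at random subject to being satisfied by a hidden assignment $x^*$, then $\tilde O(n^{k/2})$ of them suffice to find a solution efficiently, whatever the distribution of the literal patterns [FPV15]. The same number suffices to *refute* a random instance with no planted solution [AOW15]. For $k$-SAT, sum-of-squares (SoS) lower bounds suggest that this refutation threshold is optimal [Gri01, Sch08, KMOW17].

**Semirandom instances.** Semirandom models [BS95, FK01] test whether such algorithms survive when an adversary controls part of the input. Refutation does survive. It works at the same density when the clause structure is worst-case, and even when the negations are only slightly perturbed [Fei07, AGK21, GKM22, HKM23]. For search, Guruswami, Hsieh, Kothari and Manohar [GHKM23] satisfy a $1-o(1)$ fraction of $\tilde O(n^{k/2})$ planted constraints with worst-case clause structure. Their reduction to noisy XOR needs all the literal patterns to come from one distribution. The complementary case of random structure and worst-case negations is treated in [AMX26], again at $n^{k/2}$ in polynomial time.

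**Adversaries that choose the literals.** In the two classical semirandom models, the adversary controls both the structure and the literals. A *monotone* adversary [FK01] adds arbitrary constraints satisfied by $x^*$. A *smoothed* instance [Fei07] is a slight perturbation of a worst-case one. In both models the adversary can cancel or reverse the statistics on which planted CSP algorithms rely. Feige and Vilenchik [FV04] handle a restricted monotone adversary for 3-SAT, who only adds clauses with three true literals. We know of no algorithm for the unrestricted adversary below the refutation threshold, and of no general algorithm for smoothed planted CSPs. We give both.

**Theorem 1** (Main result, informal Theorems 2 and 3). *Fix a Boolean predicate of arity $k\ge3$. In polynomial time and with high probability, one can*

1. *satisfy all constraints of an instance obtained by a monotone adversary from $\tilde O(n^{k/2-1/6})$ random planted constraints, and*
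2. *satisfy all but $\tilde O(n^{(k-1)/2})$ constraints of a smoothed planted instance.*

**Search vs. certification.** The usual way to defeat a monotone adversary is to show that a convex relaxation certifies the planted solution from the random part alone. The certificate then survives all additions. For $k$-SAT this fails polynomially below $n^{k/2}$. The SoS lower bounds above work for every choice of negations, so the relaxation has feasible points that say essentially nothing about $x^*$. Theorem 1 shows that robust recovery is nevertheless possible at such densities.

**Our key insight.** Already above $n^{(k-1)/2}$, the misleading feasible points have a rigid form: they satisfy almost all the random constraints *as XORs*. The planted assignment does not. Against a monotone adversary, we use this to separate any misleading point from $x^*$ by a hyperplane, without knowing which constraints are random. For smoothed instances, we use it to design an objective that prefers $x^*$.

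### 1.1 Our models and results

**Definition 1.1** (Boolean CSPs). A predicate is a nonempty proper subset $P\subset\{-1,1\}^k$. A constraint $C$ has a *scope* $(C_1,\dots,C_k)\in[n]^k$ and *negations* $b_C\in\{-1,1\}^k$. Write $x_C=(x_{C_1},\dots,x_{C_k})$. An assignment $x\in\{-1,1\}^n$ satisfies $C$ if the entrywise product $b_Cx_C$ lies in $P$. Given a planted assignment $x^*$, the *pattern* of $C$ is $y_C=b_Cx^*_C$.

**Definition 1.2** (Monotone adversary). Fix any $x^*$. Draw a multiset $T$ of $m$ independent constraints, each with a uniform scope in $[n]^k$ and a uniform pattern in $P$. An adversary who sees $x^*$ and $T$ then outputs any instance $\Psi\supseteq T$ satisfied by $x^*$, in any order.

**Theorem 2** (Monotone adversaries). *For every predicate of constant arity $k\ge3$ there is a polynomial-time algorithm with the following guarantee. If $m\ge n^{k/2-1/6}\log^3 n$, then with probability $1-1/\mathrm{poly}(n)$ over $T$, for every choice of the adversary, it outputs an assignment satisfying all of $\Psi$.*

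We do not know whether the exponent is optimal. We expect, but do not prove, that it cannot go below $k/2-1/4$ for $k$-SAT. Below that value, adding almost $n^{k/2}$ clauses that $x^*$ satisfies as XORs appears to hide the signal.

**Definition 1.3** (Smoothed planted CSPs). Fix any $x^*$ and any multiset of $m$ scopes. Each constraint joins a set $T$ independently with probability $p$, and the constraints in $T$ receive independent uniform patterns in $P$. An adversary who sees all of this then chooses patterns in $P$ for the other constraints. We call the result a *$p$-smoothed planted instance*.

For example, take any instance with a solution $x^*$, flip each literal independently with probability $\rho\le1/2$, and condition on $x^*$ remaining a solution. Every pattern in $P$ then has probability at least $\rho^k$ in every constraint, so the instance is $\rho^k$-smoothed.

**Theorem 3** (Smoothed instances). *Fix a predicate of constant arity $k\ge3$. Let $1\le\ell\le n$ and $m,1/p\le\mathrm{poly}(n)$. There is a randomized $n^{O(\ell)}$-time algorithm that, given $p$ and a $p$-smoothed planted instance, outputs with probability $1-2/n$ an assignment violating at most*
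$$n\,(n/\ell)^{(k-3)/2}\,(\log n/p)^{O(1)}$$
*constraints.*

Thus smoothed planted 3-SAT can be nearly solved with $n\,\mathrm{polylog}\,n$ clauses, while the known refutation algorithms need about $n^{3/2}$. Theorem 3 covers the model of [GHKM23] for any fixed planting distribution, by taking $P$ to be its support. In particular it gives the time–density trade-off that [BHLM26] ask for in that model, with a smaller exponent.

The exponent $(k-1)/2$ meets a known barrier. For $k$-SAT, with $+1$ meaning true, consider the distribution
$$Q(y)=2^{-k}\Big(1-\tfrac12\textstyle\prod_i(-y_i)\cdot\big(1-\tfrac1k\sum_i y_i\big)\Big).$$
It vanishes on the all-false pattern, is at least $2^{-k}/k$ elsewhere, and is $(k-2)$-wise uniform. Random planted instances with patterns from $Q$ are therefore $\frac1{2k}$-smoothed. Statistical algorithms need $\tilde\Omega(n^{(k-1)/2})$ clauses even to distinguish them from uniformly random formulas [FPV18].

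**Relative approximation from refutation.** For general predicates, Theorem 3 requires learning many parities of $x^*$ with no errors at all. As [GHKM23] emphasize, this calls for *relative* error bounds, whereas refutation gives *absolute* ones. They obtain relative bounds for $\ell=O(1)$ by expander decomposition. Kothari [Kot26] obtains them for larger $\ell$ on random hypergraphs of even arity, and points to arbitrary hypergraphs as the missing case. We show that, for pseudo-expectations, absolute bounds imply relative bounds after a small reweighting.

**Theorem 4** (Relative approximation). *Let $t\ge2$ be constant, and let $f_{C,S}$ be monomials of degree at most $t$, where $C\in[m]$ and $S$ ranges over a set of constant size. Let $1\le\ell\le n$ and $\delta,\zeta\in(0,1)$, with $m,1/\delta,1/\zeta\le\mathrm{poly}(n)$. In time $n^{O(\ell)}$ one can find, with probability $1-1/n$, weights $\alpha\in[0,1]^m$ such that*
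$$\sum_C(1-\alpha_C)\le n(n/\ell)^{t/2-1}(\log n/\delta)^{O(1)}$$
*and*
$$\mathrm{Err}(\alpha):=\mathbb E_\sigma\max_{\tilde{\mathbb E}}\sum_{C,S}\alpha_C(\sigma_{C,S}-\delta)\,\widetilde{\Pr}[f_{C,S}=-1]\le\zeta .$$
*Here the $\sigma_{C,S}$ are independent uniform signs, and $\tilde{\mathbb E}$ ranges over pseudo-expectations of a suitable degree $O(\ell)$.*

## 2 Technical Overview

We describe the ideas for 3-SAT, ignoring logarithmic factors.

### 2.1 What the low-degree moments force

When $m\ll n^{3/2}$, the cubic moments of a pseudo-expectation can be fitted to the random clauses. The moments of degree at most two cannot. Any Lipschitz function of them has the same average on the random clauses as on fresh ones, up to $\varepsilon\approx\sqrt{n/m}$.

On a triple of variables, these moments determine the local distribution up to a multiple of the parity function. They therefore determine the *excess* of each local assignment, meaning its probability minus the smallest probability in its parity class. A clause forbids one of the seven local assignments other than $x^*$, which forces that assignment to have excess zero. The forbidden assignment is random, so on a typical triple all seven excesses are $O(\varepsilon)$.

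Only the excess $\beta$ of $x^*$ is left free. It follows that a typical clause has an even number of true literals with pseudo-probability at most $\beta+O(\varepsilon)$. This is a planted version of Feige's XOR principle [Fei02, FKO06].

### 2.2 Round or cut

If $\beta\gg\varepsilon$, the signs of the first moments approximate $x^*$, and we can round. Otherwise, the parity of almost every random clause is frozen up to error $\varepsilon$, and $x^*$ disagrees with about $3/7$ of these frozen values.

We cannot identify the random clauses, and the adversary may cause far more triples to freeze. We therefore compress all the frozen parities into tests of total weight $n^{3/2}$. View frozen parities as edges of a graph on monomials, cover the graph by balls of small radius, and compare each monomial only with the center of its ball.

The pseudo-expectation fails tests of weight $\varepsilon n^{3/2}$. Because the random clauses are spread out, $x^*$ fails tests of weight $\Omega(m)$. This gives a separating hyperplane once $m\gg\varepsilon n^{3/2}$, that is, once $m\gg n^{4/3}$. The ellipsoid method then reaches a point that we can round.

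### 2.3 Smoothed instances

Here we minimize an objective that heavily penalizes violated clauses and rewards clauses with an even number of true literals. By Section 2.1, the reward is at most about $\beta$ times the reward of $x^*$. This holds for the adversary's clauses too, so the optimum has $\beta\approx1$.

To remove the additive errors we need Theorem 4. Its proof uses that pseudo-expectations are closed under multiplying their moments. Multiplying many copies magnifies a tiny deviation from $x^*$ to constant size, where the refutation bound applies.

### 2.4 Organization

Section 3 collects background. Section 4 carries out the local analysis for all predicates. Section 5 proves Theorem 2. Section 6 derives Theorem 3 from Theorem 4, and Section 7 proves Theorem 4.

## 3 Preliminaries

**Notation.** Constants may depend on $k$, and $n$ is sufficiently large. For a tuple $I$ of variables that is not the scope of a constraint, $x_I$ denotes the product of its entries. For $a\in\{-1,1\}^k$, let $\chi_S(a)=\prod_{i\in S}a_i$ and $\chi=\chi_{[k]}$. The letter $\sigma$ always denotes independent uniform signs.

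### 3.1 Pseudo-expectations and refutation

A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, modulo $x_i^2=1$, such that $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le D/2$. On any $D/2$ variables it agrees with a true distribution, whose probabilities we write as $\widetilde\Pr$.

Pseudo-expectations form a compact convex set that contains all assignments. Linear functions can be optimized over this set, to inverse polynomial accuracy, in time $n^{O(D)}$. By the Schur product theorem, the set is *closed under products*: if $\tilde{\mathbb E}$ and $\tilde{\mathbb E}'$ have degree $D$, so does the functional $x_I\mapsto\tilde{\mathbb E}[x_I]\,\tilde{\mathbb E}'[x_I]$. In particular, it is invariant under multiplying the variables by $x^*$.

For a multiset $J$ of monomials, define
$$\mathrm{Rad}_D(J)=\mathbb E_\sigma\max_{\tilde{\mathbb E}\text{ of degree }D}\ \sum_{f\in J}\sigma_f\,\tilde{\mathbb E}[f].$$

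**Fact 3.1** (Semirandom refutation [GKM22, Theorem 5.1]). *For every $t\ge2$ there is a constant $c$ such that the following holds for $1\le\ell\le n$ and $\varepsilon\in(0,1/2)$. If $J$ is a multiset of monomials of degree at most $t$ with $n(n/\ell)^{t/2-1}(\log n/\varepsilon)^c\le|J|\le\mathrm{poly}(n)$, then $\mathrm{Rad}_{c\ell}(J)<\varepsilon|J|$.*

The cited theorem bounds the maximum with high probability, for monomials of a single degree. The form above follows by splitting $J$ by degree (degrees 0 and 1 are trivial) and applying McDiarmid's inequality. Repetitions cause no difficulty. A monomial repeated $r$ times contributes at most $\sqrt r$, and the monomials repeated $O(\varepsilon^{-2})$ times split into $O(\varepsilon^{-2})$ families without repetitions.

For random monomials we need the sharp dependence on $\varepsilon$. This is standard [CGL07, AOW15, BM16], and Appendix A gives a proof.

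**Lemma 3.2.** *Let $t\le k-1$ and $n^{(k-1)/2}\log n\le m\le n^{k/2}$. If $J$ consists of the monomials of $m$ independent uniform tuples in $[n]^t$, then $\mathbb E\,\mathrm{Rad}_{2k}(J)=O(\sqrt{m\,n^{(k-1)/2}}\,\log n)$.*

### 3.2 Inequalities for random signs

**Fact 3.3** (Hypercontractivity [Bon70]). *For $w:\{-1,1\}^M\to\mathbb R$ and $\rho\in[0,1]$, let $\bar w(\sigma)$ be the expectation of $w$ at a $\rho$-correlated copy of $\sigma$. Then $\|\bar w\|_2\le\|w\|_{1+\rho^2}$.*

The next lemma is a version of Maurer's vector contraction inequality [Mau16], and the proof is his.

**Lemma 3.4** (Contraction). *Let $\mathcal W\subset(\mathbb R^q)^m$ be bounded and let $F:\mathcal W\to\mathbb R$ be bounded. Let $\psi_C:\mathbb R^q\to\mathbb R$ be $B_C$-Lipschitz in $\ell_1$. Then*
$$\mathbb E\sup_{w\in\mathcal W}\Big[\sum_C\sigma_C\psi_C(w_C)+F(w)\Big]\le\mathbb E\sup_{w\in\mathcal W}\Big[\sum_{C}\sum_{S\in[q]}qB_C\,\sigma_{C,S}\,w_{C,S}+F(w)\Big].$$

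*Proof.* Replace one term at a time, conditioning on the other signs and absorbing their terms into $F$. For a single term, twice the left side equals
$$\sup_{w,w'}\,[\psi_C(w_C)-\psi_C(w'_C)+F(w)+F(w')].$$
For a uniform $\sigma'\in\{-1,1\}^q$, Jensen's inequality gives
$$\psi_C(w_C)-\psi_C(w_C')\le qB_C\|w_C-w'_C\|_\infty\le qB_C\,\mathbb E|\langle\sigma',w_C-w_C'\rangle|.$$
Move this expectation outside the supremum. The absolute value can then be dropped, by the symmetry between $w$ and $w'$. The supremum splits into two terms, each with expectation equal to the right side. ∎

## 4 From Predicates to Low-Degree Moments

In this section, we prove the local lemma behind both algorithms.

**Setup.** Let $Z$ be the complement of $P$, and let $\Gamma=\{a:aP=P\}$ be the group of symmetries of $P$. Put
$$G=\{-1,1\}^k/\Gamma,\qquad N=|G|,\qquad V=\{S\subseteq[k]:\chi_S\equiv1\text{ on }\Gamma\},\qquad\mathcal S=V\setminus\{\emptyset,[k]\}.$$
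The functions $\chi_S$ with $S\in V$ are the characters of $G$. We regard $P$ and $Z$ as subsets of $G$.

If $\mathcal S$ is empty, then $P$ is $k$-XOR or its negation, and Gaussian elimination proves Theorems 2 and 3. *From now on we assume $\mathcal S\neq\emptyset$.* Then $\mathcal S$ generates $V$ under symmetric difference. Indeed, if $[k]\in V$, then $\mathcal S$ is closed under complements.

Call $P$ *XOR-implied* if $\chi$ takes a single value $\chi(Z)$ on the falsifying patterns, as it does for $k$-SAT. In this case $[k]\in V$, and $P$ contains patterns of both parities. Define the *reward*
$$R(y)=\begin{cases}\mathbf 1[\chi(y)=\chi(Z)]&\text{if $P$ is XOR-implied,}\\ 1&\text{otherwise.}\end{cases}$$
In both cases $R$ is a function on $G$, and $\mathbb E_{y\sim P}R(y)\ge1/N$.

**Definition 4.1** (Excess). Let $\pi$ be a distribution on $G$. If $[k]\in V$, set
$$\mathrm{ex}(a)=\pi(a)-\min\{\pi(a'):\chi(a')=\chi(a)\}.$$
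Otherwise set $\mathrm{ex}(a)=\pi(a)$. For $y\in P$ and $S\in V$, define
$$\beta=\mathrm{ex}(1),\quad d=\sum_{a\ne1}\mathrm{ex}(a),\quad h_y=\sum_{a\in yZ}\mathrm{ex}(a),\quad v_y=\pi(yZ),\quad w_S=\Pr_{a\sim\pi}[\chi_S(a)=-1].$$

In our applications, $\pi$ is the local distribution of $x_Cx^*_C$ under a pseudo-expectation. Then $v_{y_C}$ is the pseudo-probability that $C$ is violated. We write $w_C=(w_{C,S})_{S\in\mathcal S}$ for the corresponding vector. It depends only on moments of degree at most $k-1$.

**Lemma 4.2.** *For every $\pi$, every $y\in P$ and every $S\in\mathcal S$:*

1. *The quantities $\beta,d,h_y$ are functions of $w=(w_S)_{S\in\mathcal S}$. They extend to functions on $\mathbb R^{\mathcal S}$ that are 4-Lipschitz in $\ell_1$. At $w=0$ we have $\beta=1$ and $d=h_y=0$.*
2. *$h_y\le v_y$, and $\mathbb E_{y'\sim P}\,h_{y'}\ge d/N$.*
3. *$|(1-2w_S)-\beta|\le d$, and $w_S\le1-\beta$.*
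4. *$\mathbb E_{a\sim\pi}R(ya)\le R(y)\beta+d+Nv_y$.*

*Proof.* (1) Fourier inversion gives $\pi(a)=\frac1N\sum_{S\in V}\chi_S(a)(1-2w_S)$. If $[k]\notin V$, this is a $\frac2N$-Lipschitz function of $w$. If $[k]\in V$, then $\mathrm{ex}(a)$ is the maximum of $\pi(a)-\pi(a')$ over $a'$ of the same parity as $a$. The term $S=[k]$ cancels in each difference, so $\mathrm{ex}(a)$ is a $\frac4N$-Lipschitz function of $w$. Each of $\beta,d,h_y$ is a sum of at most $N$ excesses.

The point mass at $1$ has $w=0$. It also has $\mathrm{ex}=\pi$, because each parity class has $N/2\ge2$ elements when $[k]\in V$.

(2) The first claim holds because $\mathrm{ex}\le\pi$. If $a\ne1$ then $aP\ne P$, so $a\in y'Z$ for some $y'\in P$. Hence $\sum_{y'\in P}h_{y'}\ge d$, and $P$ has at most $N$ elements in $G$.

(3) If $[k]\in V$, then $\chi_S$ sums to zero on each parity class. So in both cases $1-2w_S=\sum_a\mathrm{ex}(a)\chi_S(a)$, which is within $d$ of $\beta$. Also $w_S\le1-\pi(1)\le1-\beta$.

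(4) If $[k]\notin V$, then $R\equiv1$ and $\beta+d=1$. Suppose $[k]\in V$. If a parity class $B$ meets $yZ$, then the minimum of $\pi$ on $B$ is at most $v_y$, so
$$\pi(B)\le\sum_{a\in B}\mathrm{ex}(a)+\tfrac N2v_y.$$
If $P$ is not XOR-implied, both classes meet $yZ$, and we add the two inequalities. If $P$ is XOR-implied, then $\{a:R(ya)=1\}$ is the class containing $yZ$. This class contains $1$ exactly when $R(y)=1$. ∎

## 5 Solving Planted CSPs Against a Monotone Adversary

In this section, we prove Theorem 2.

### 5.1 Setup and key lemmas

Surplus random constraints can be attributed to the adversary, so we fix
$$m=\lceil n^{k/2-1/6}\log^3n\rceil,\qquad\varepsilon=n^{-1/6}.$$
All pseudo-expectations in this section have degree $6k$.

**Lemma 5.1.** *With probability $1-1/\mathrm{poly}(n)$, the random constraints $T$ have the following properties.*

1. *For every pseudo-expectation, the averages over $C\in T$ of $\beta(w_C)$, $d(w_C)$ and $h_{y_C}(w_C)$ are within $\varepsilon$ of their expectations over a fresh random constraint.*
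2. *For all $u\in[n]$ and all patterns $y\in P$, at least $2^{-k-1}m/n$ constraints have $C_1=u$ and $y_C=y$.*
3. *For every $B\subseteq[k]$, each tuple in $[n]^B$ occupies the positions $B$ of $O(m/n^{|B|}+\log n)$ constraints.*
4. *For all disjoint $B,B'\subseteq[k]$ and all $U\subseteq[n]^B$, $Y\subseteq[n]^{B'}$, the number of constraints whose positions $B$ lie in $U$ and whose positions $B'$ lie in $Y$ is*
$$O\big(m|U||Y|/n^{|B|+|B'|}+(|U|+|Y|)\log n\big).$$

*Proof.* For (1), consider the largest deviation in either direction. Symmetrization, Lemma 4.2(1), Lemma 3.4 and Lemma 3.2 bound its expectation by $O(\sqrt{n^{(k-1)/2}/m}\,\log n)=o(\varepsilon)$. The functions take values in $[0,1]$ and $m\varepsilon^2\ge n$, so McDiarmid's inequality gives the claim.

Items (2) and (3) are Chernoff bounds. For (4), a binomial variable of mean $\mu$ exceeds $6\mu+s$ with probability at most $2^{-s}$. Take a union bound over the sizes of $U$ and $Y$, and over the at most $n^{k(|U|+|Y|)}$ pairs of sets of those sizes. ∎

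We assume these properties from now on. The rest of the argument is deterministic, so it holds for every choice of the adversary.

Call $\tilde{\mathbb E}$ *feasible* if it violates each constraint of $\Psi$ with pseudo-probability at most $\varepsilon$. Let $\bar\beta$ and $\bar d$ be the expectations of $\beta(w_C)$ and $d(w_C)$ over a uniform scope. By Lemma 4.2(2) and Lemma 5.1(1), every feasible $\tilde{\mathbb E}$ has
$$\bar d\le2N\varepsilon.\tag{1}$$
Combining this with Lemma 4.2(4) and Lemma 5.1(1) gives
$$\frac1m\sum_{C\in T}\tilde{\mathbb E}\,R(b_Cx_C)\le\bar\beta+O(\varepsilon).\tag{2}$$

**Lemma 5.2** (Round). *There are a constant $K$ and a polynomial-time algorithm that maps $(\Psi,\tilde{\mathbb E})$ to a list of assignments. If $\tilde{\mathbb E}$ is feasible and $\bar\beta\ge K\varepsilon$, the list contains $x^*$.*

**Lemma 5.3** (Cut). *There is a polynomial-time algorithm that maps $\tilde{\mathbb E}$ to a polynomial $\Lambda$ of degree at most $2k$ with coefficients bounded by $\mathrm{poly}(n)$. If $\tilde{\mathbb E}$ is feasible and $\bar\beta<K\varepsilon$, then $\Lambda(x^*)\ge\tilde{\mathbb E}[\Lambda]+1$.*

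### 5.2 Proof of Theorem 2 from Lemmas 5.2 and 5.3

We use the round-or-cut paradigm from approximation algorithms [CFLP00].

> **Algorithm 1.** Run the ellipsoid method on vectors of moments of degree at most $6k$. At each center $\tilde{\mathbb E}$:
> 1. If $\tilde{\mathbb E}$ is not a feasible pseudo-expectation, cut with a violated inequality.
> 2. Otherwise, compute the list of Lemma 5.2. If one of its members satisfies $\Psi$, output it.
> 3. Otherwise, compute $\Lambda$ and keep the halfspace $\{\tilde{\mathbb E}':\tilde{\mathbb E}'[\Lambda]\ge\tilde{\mathbb E}[\Lambda]\}$.

*Proof of Theorem 2.* Consider the distribution that equals $x^*$ with probability $1-\nu$ and is uniform otherwise, where $\nu$ is a small enough inverse polynomial. Its moment matrix is at least $\nu I$. So a ball of inverse polynomial radius around it consists of feasible pseudo-expectations whose moments are within $2\nu$ of those of $x^*$. Step 1 never cuts this ball.

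If Step 3 is reached, then $x^*$ was not in the list, so $\bar\beta<K\varepsilon$. By Lemma 5.3 and the choice of $\nu$, Step 3 does not cut the ball either. The volume of the ellipsoid shrinks at every step, so the algorithm halts in Step 2 after polynomially many iterations. ∎

### 5.3 Rounding: proof of Lemma 5.2

Let $\gamma>0$ be a small constant chosen below, and fix $S\in\mathcal S$.

**Step 1: approximate recovery.** We claim that, for $K$ large enough, $w_{C,S}<1/2$ for all but a $\gamma$ fraction of the scopes $C\in[n]^k$.

If $P$ is not XOR-implied, then $R\equiv1$, and (2) gives $\bar\beta\ge1-O(\varepsilon)$. The claim follows from $w_S\le1-\beta$.

If $P$ is XOR-implied, then $S'=[k]\setminus S$ also lies in $\mathcal S$. For a uniform scope, $A=1-2w_{C,S}$ and $A'=1-2w_{C,S'}$ are independent. Lemma 4.2(3) gives $\mathbb E|A-A'|\le2\bar d$ and $\mathbb EA'\ge\bar\beta-\bar d$. By independence and Jensen's inequality, $\mathbb E|A-\mathbb EA'|\le2\bar d$. Using (1),
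$$\Pr[A\le0]\le\frac{2\bar d}{\bar\beta-\bar d}\le\frac{4N}{K-2N}\le\gamma.$$

This proves the claim. By averaging, some tuple $I\in[n]^{|S|-1}$ satisfies $\operatorname{sign}\tilde{\mathbb E}[x_Ix_i]=x^*_Ix^*_i$ for all but $\gamma n$ indices $i$. We try every $I$ and both global signs. One of the resulting assignments $\hat x$ is within Hamming distance $\gamma n$ of $x^*$.

**Step 2: exact recovery.** For each candidate $\hat x$, solve the following linear program. It has a distribution on $\{-1,1\}$ for each variable. For each constraint of $\Psi$, it has a distribution on the satisfying local assignments, with matching marginals. It minimizes the expected distance to $\hat x$. Round each variable to its more likely value, and add the result to the list.

Consider the good candidate $\hat x$. Let $\xi_i$ be the probability that the optimal solution gives to $x_i\ne x_i^*$. Since $x^*$ is feasible for the program, the triangle inequality gives $\sum_i\xi_i\le2\gamma n$.

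Since $P$ is a nonempty proper subset, some pattern $y\in P$ leaves $P$ when a single coordinate is flipped. After relabeling the positions, this is the first coordinate. Every constraint with pattern $y$ then gives
$$\xi_{C_1}\le\xi_{C_2}+\dots+\xi_{C_k}.$$
Let $U_j=\{i:\xi_i\ge\frac12k^{-j}\}$, so that $U_j\subseteq U_{j+1}$. A constraint with pattern $y$ and $C_1\in U_j$ has another position in $U_{j+1}$. By Lemma 5.1(2) and (4),
$$2^{-k-1}\frac mn|U_j|\le O\Big(\frac m{n^2}|U_j||U_{j+1}|+|U_{j+1}|\log n\Big).$$
For $j\le2$ we have $|U_{j+1}|\le4k^3\gamma n$. So for small $\gamma$, the first term on the right is at most half of the left side. Therefore
$$|U_{j+1}|\ge\Omega\Big(\frac m{n\log n}\Big)|U_j|\ge2n^{1/3}|U_j|.$$
If $U_0$ were nonempty, we would get $|U_3|>n$. Hence every $\xi_i$ is less than $1/2$, and the rounding returns $x^*$. ∎

### 5.4 Compressing frozen parities

Let $\theta=O(\varepsilon)$. A *frozen graph* is a multigraph with the following data. Each vertex $a$ has a monomial $f_a$ of degree at most $k$ and a weight $\omega_a\ge1$. Each edge $aa'$ has a sign $s$ such that $\widetilde\Pr[f_af_{a'}\ne s]\le2\theta$. An assignment $x$ *violates* the edge if $f_a(x)f_{a'}(x)\neq s$.

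**Lemma 5.4.** *Given a frozen graph of total vertex weight $W\le\mathrm{poly}(n)$, one can efficiently compute a polynomial $\Lambda$ of degree at most $2k$ such that:*

1. *$\tilde{\mathbb E}[\Lambda]=O(\theta W\log n)$;*
2. *for every assignment $x$, the edges violated by $x$ have a vertex cover of weight at most $\Lambda(x)$.*

*Proof.* We use ball growing [Awe85]. Pick a vertex $c$ of the remaining graph, and let $B_j$ be its ball of radius $j$ in that graph. Take the least $j$ with $\omega(B_{j+1})\le2\omega(B_j)$, so that $j\le\log_2W$. Record the cluster $B_{j+1}$ with center $c$, delete $B_j$, and repeat.

The clusters have total weight at most $2W$. Every edge lies in the cluster recorded when the first of its endpoints is deleted.

For a vertex $a$ in the cluster of $c$, let $s_{c,a}$ be the product of the signs along a shortest path from $c$ to $a$. Any three of our monomials have a true joint distribution, so the triangle inequality holds for their disagreement probabilities. Hence $\widetilde\Pr[f_cf_a\ne s_{c,a}]=O(\theta\log n)$. Define
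$$\Lambda(x)=\sum_c\ \sum_{a\text{ in the cluster of }c}\omega_a\,\mathbf 1[f_c(x)f_a(x)\ne s_{c,a}].$$
This satisfies (1).

Now let $aa'$ be an edge of sign $s$ in the cluster of $c$. We must have $s=s_{c,a}s_{c,a'}$. Otherwise one of the events $f_af_{a'}\ne s$, $f_cf_a\ne s_{c,a}$ and $f_cf_{a'}\neq s_{c,a'}$ would always occur, whereas their probabilities sum to $o(1)$. So if $x$ violates the edge, then $a$ or $a'$ contributes to $\Lambda(x)$. This proves (2). ∎

### 5.5 Cutting: proof of Lemma 5.3

Let $\tilde{\mathbb E}$ be feasible with $\bar\beta<K\varepsilon$. By (2), the average reward on $T$ is $O(\varepsilon)$. In particular, $P$ is XOR-implied. Let $\theta$ be a large constant multiple of $\varepsilon$. By Markov's inequality, all but $2^{-k-4}m$ constraints of $T$ are *tight*, meaning that $\tilde{\mathbb E}R(b_Cx_C)\le\theta$.

Call a scope $C\in[n]^k$ *frozen* if $|\tilde{\mathbb E}\chi(x_C)|\ge1-2\theta$, and let $s_C$ be the sign of this moment. The algorithm can compute the frozen scopes and their signs. A frozen scope is *right* if $s_C=\chi(x^*_C)$, and *wrong* otherwise. The scope of a tight constraint is frozen, and it is wrong exactly when $R(y_C)=1$.

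Call $u\in[n]$ *good* if at most $2^{-k-2}m/n$ non-tight constraints of $T$ have $C_1=u$. At least $3n/4$ variables are good. Both values of $R$ occur on $P$, so Lemma 5.1(2) gives the following.

> $(\ast)$ Each good $u$ is the first variable of $\Omega(m/n)$ constraints of $T$ with right scopes, and of $\Omega(m/n)$ constraints of $T$ with wrong scopes.

We will construct $\Lambda$ with
$$\tilde{\mathbb E}[\Lambda]=O(\varepsilon n^{k/2}\log^2n)\qquad\text{and}\qquad\Lambda(x^*)=\Omega(m).\tag{3}$$
This proves the lemma, because $m\ge\varepsilon n^{k/2}\log^3n$.

**The case of even $k$.** Write scopes as $(I,J)$, with $I,J\in[n]^{k/2}$. Take a left and a right copy of $[n]^{k/2}$ as vertices, with their natural monomials and weight $\log n$. Each frozen scope $(I,J)$ gives an edge of sign $s_{(I,J)}$.

Lemma 5.4(1) gives the first bound in (3). By $(\ast)$, $\Omega(m)$ constraints of $T$ give edges violated by $x^*$. By Lemma 5.1(3), each vertex meets $O(\log n)$ of them. So every vertex cover of these edges has weight $\Omega(m)$, and Lemma 5.4(2) gives the second bound.

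**The case of odd $k$.** Let $k=2r+1$, and write scopes as $(u,I,J)$ with $I,J\in[n]^r$. We adapt the degree decomposition and the pairing of constraints used for odd arity in [CGL07, AGK21, GKM22, GHKM23].

Put $\tau=\lceil n^{r-1/2}\rceil$. Then $n\tau$ and $n^{2r}/\tau$ are both $O(n^{k/2})$. The *link* of $u$ is the bipartite graph of pairs $(I,J)$ such that $(u,I,J)$ is frozen. Below, each $r$-tuple is tagged with its side, left or right. Call $u$ *heavy* if its link has a matching of size $\tau$, and fix such a matching $M_u$. Otherwise $u$ is *light*, and by König's theorem its link has a vertex cover $L_u$ of size less than $\tau$. We build one frozen graph for each type.

*The light graph.* It has a vertex $(u,I)$ for each light $u$ and each $I\in L_u$, with monomial $x_ux_I$ and weight $\log n$. It also has a vertex for each $r$-tuple $J$, with monomial $x_J$ and weight $m/n^r$. Each frozen $(u,I,J)$ with $u$ light gives an edge of sign $s_{(u,I,J)}$. The edge joins $(u,I)$ to $J$ if $I\in L_u$, and joins $(u,J)$ to $I$ otherwise. The total weight is $O(n^{k/2}\log n)$. Let $\Lambda_1$ be the polynomial from Lemma 5.4.

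Suppose that at least $n/4$ good variables are light. By $(\ast)$, $\Omega(m)$ constraints of $T$ give edges violated by $x^*$. By Lemma 5.1(3), each vertex $a$ meets $O(\omega_a)$ of them. Hence $\Lambda_1(x^*)=\Omega(m)$.

*The heavy graph.* For an $r$-tuple $I'$, let $U_{I'}$ be the set of heavy $u$ whose matching covers $I'$. Then $\sum_{I'}|U_{I'}|\le2n\tau$. The vertices are the ordered pairs $(I,I')$ of tuples from the same side, with monomial $x_Ix_{I'}$ and weight
$$\omega_{(I,I')}=m|U_{I'}|/n^{r+1}+\log n.$$
For each heavy $u$, each frozen $(u,I,J)$ and each $(I',J')\in M_u$, join $(I,I')$ to $(J,J')$ by an edge of sign $s_{(u,I,J)}\,s_{(u,I',J')}$. The variable $x_u$ cancels in the product of the two parities, so this edge fails with pseudo-probability at most $2\theta$. The total weight is at most
$$2\tau m+2n^{2r}\log n=O(\tau n^{k/2}\log n).$$
Let $\Lambda_2$ be the polynomial from Lemma 5.4.

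Suppose that at least $n/4$ good variables are heavy. The assignment $x^*$ violates an edge when one of its two scopes is right and the other is wrong. By $(\ast)$, each matching edge at a good $u$ forms such a pair with $\Omega(m/n)$ constraints of $T$. This gives $\Omega(\tau m)$ violated pairs, each consisting of a constraint and a matching edge.

Let $Y$ be a vertex cover of the violated edges, and put $Y_{I'}=\{I:(I,I')\in Y\}$. Consider a pair covered by a vertex $(I,I')$. Its constraint has first variable in $U_{I'}$, and its tuple on the side of $I'$ lies in $Y_{I'}$. The constraint and $I'$ determine the matching edge. So Lemma 5.1(4) gives
$$\Omega(\tau m)\le\sum_{I'}O\Big(\frac{m|U_{I'}||Y_{I'}|}{n^{r+1}}+(|U_{I'}|+|Y_{I'}|)\log n\Big)=O\big(\omega(Y)+n\tau\log n\big).$$
Since $n\log n=o(m)$, we get $\omega(Y)=\Omega(\tau m)$. Hence $\Lambda_2(x^*)=\Omega(\tau m)$.

At least one of the two suppositions holds, and both polynomials are nonnegative on assignments. So $\Lambda=\Lambda_1+\Lambda_2/\tau$ satisfies (3). ∎

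## 6 From Relative Approximation to Smoothed CSPs

In this section, we prove Theorem 3 from Theorem 4. Set
$$L=\frac Np,\qquad\kappa=\frac p{2N^2},\qquad\delta=\frac\kappa{16LN},\qquad\zeta=\frac\delta{100n},$$
and define $\mathrm{cost}(y)=(L+N)\,\mathbf 1[y\in Z]-R(y)$. Pseudo-expectations have the degree given by Theorem 4, which we may take to be at least $2k$.

> **Algorithm 2.**
> 1. Apply Theorem 4, with $t=k-1$, to the monomials $\chi_S(x_C)$ for $S\in\mathcal S$. Let $\alpha$ be the resulting weights.
> 2. Find $\tilde{\mathbb E}$ minimizing $\sum_C\alpha_C\,\tilde{\mathbb E}\,\mathrm{cost}(b_Cx_C)$, to within $\kappa/100$.
> 3. For all $C$ with $\alpha_C\ge1/2$ and all $S\in\mathcal S$, write the equation $\chi_S(x_C)=\operatorname{sign}\tilde{\mathbb E}\chi_S(x_C)$. Output a solution of this system, found by Gaussian elimination.

*Proof of Theorem 3.* The weights depend only on the scopes and the algorithm's coins. Fix weights for which the conclusion of Theorem 4 holds.

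**Step 1: removing the adversary.** For any pseudo-expectation, let
$$\mathrm{loss}_C=\tilde{\mathbb E}\,\mathrm{cost}(b_Cx_C)-\mathrm{cost}(y_C).$$
By Lemma 4.2(4) and (2),
$$\mathrm{loss}_C\ge L\,h_{y_C}(w_C)+R(y_C)(1-\beta(w_C))-d(w_C).$$
The first two terms are nonnegative. So whatever the adversary does, $\mathrm{loss}_C\ge g_C(w_C)$, where
$$g_C(w)=\mathbf 1[C\in T]\,\big(L\,h_{y_C}(w)+R(y_C)(1-\beta(w))\big)-d(w).$$
The $g_C$ are independent random functions. They are $8L$-Lipschitz and vanish at $0$. For every $w$ that comes from a distribution, Lemma 4.2(2) and (3) give
$$\mathbb E\,g_C(w)\ge p\Big(\frac{Ld}N+\frac{1-\beta}N\Big)-d=\frac pN(1-\beta)\ge2\kappa\|w\|_1.\tag{4}$$

**Step 2: a relative bound.** Let $\mathcal W$ be the set of arrays $(w_{C,S})$ that come from pseudo-expectations. By invariance under multiplication by $x^*$, it is also the set of arrays $(\widetilde\Pr[\chi_S(x_C)=-1])$ that appears in Theorem 4. Define
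$$X=\max_{w\in\mathcal W}\sum_C\alpha_C\big(\kappa\|w_C\|_1-g_C(w_C)\big).$$
Since $0\in\mathcal W$, we have $X\ge0$. Let $g_C'$ be independent copies of the $g_C$. By (4), Jensen's inequality and the symmetry of $g'_C-g_C$,
$$\mathbb EX\le\mathbb E\max_{w\in\mathcal W}\sum_C\alpha_C\big(\sigma_C\,(g_C'-g_C)(w_C)-\kappa\|w_C\|_1\big).$$
The differences $g'_C-g_C$ are $16L$-Lipschitz, and $|\mathcal S|\le N$. So Lemma 3.4 gives
$$\mathbb EX\le\mathbb E\max_{w\in\mathcal W}\sum_{C,S}\alpha_C(16LN\sigma_{C,S}-\kappa)\,w_{C,S}=16LN\cdot\mathrm{Err}(\alpha)\le\frac\kappa{100n}.$$
By Markov's inequality, $X\le\kappa/100$ with probability at least $1-1/n$.

**Step 3: decoding.** The assignment $x^*$ is a candidate in the minimization. So the computed $\tilde{\mathbb E}$ has $\sum_C\alpha_C\,\mathrm{loss}_C\le\kappa/100$. Together with Steps 1 and 2, this gives $\sum_C\alpha_C\|w_C\|_1\le1/50$.

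Hence $w_{C,S}<1/2$ whenever $\alpha_C\ge1/2$, and $x^*$ satisfies every equation that the algorithm writes. Let $x$ be any solution of the system. Since $\mathcal S$ generates $V$, we have $x_Cx^*_C\in\Gamma$ whenever $\alpha_C\ge1/2$. So $x$ satisfies all of these constraints. The other constraints number at most $2\sum_C(1-\alpha_C)$, which is the claimed bound. ∎

## 7 From Absolute to Relative Approximation

In this section, we prove Theorem 4. Index the monomials by $j=(C,S)$, and let $M$ be their number. Fix a degree $D=O(\ell)$ at least as large as the one in Fact 3.1. Let $\mathcal W\subseteq[0,1]^M$ be the compact convex set of vectors $(\widetilde\Pr[f_j=-1])_j$ that come from pseudo-expectations of degree $D$.

The main step shows that few coordinates can be correlated with their own signs, at any scale.

**Lemma 7.1.** *Let $\nu\in(0,1/2)$ with $1/\nu\le\mathrm{poly}(n)$, and let $w:\{-1,1\}^M\to\mathcal W$ be any map. Put $\Delta_j=\mathbb E_\sigma[(\sigma_j-\delta)\,w_j(\sigma)]$. Then the number of indices $j$ with $\Delta_j>\nu$ is at most*
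$$m_0=n(n/\ell)^{t/2-1}(\log n/\delta)^{O(1)}.$$

### 7.1 Proof of Theorem 4 from Lemma 7.1

Let $A=(m+1)/\zeta$ and $\nu=1/(AM)$. Consider the convex function
$$\Phi(\alpha)=\sum_C(1-\alpha_C)+A\cdot\mathrm{Err}(\alpha)$$
on $[0,1]^m$. Both terms are nonnegative, because $0\in\mathcal W$.

The expected maximum in $\mathrm{Err}(\alpha)$ equals a maximum over maps $w:\{-1,1\}^M\to\mathcal W$. The resulting expression is affine in $\alpha$ and affine in the map. By the minimax theorem and Lemma 7.1,
$$\min_\alpha\Phi(\alpha)=\max_{w}\sum_C\min\Big(1,\ A\sum_S\Delta_{(C,S)}\Big)\le m_0+AM\nu=m_0+1.$$
We also have $\min\Phi\le\Phi(0)=m$. So any $\alpha$ within $1$ of the minimum satisfies $\sum_C(1-\alpha_C)\le m_0+2$ and $\mathrm{Err}(\alpha)\le(m+1)/A=\zeta$.

It remains to find such an $\alpha$. Sampling $\sigma$ and solving one semidefinite program gives a stochastic subgradient of $\Phi$ of polynomial norm, up to any inverse polynomial error. After polynomially many steps, projected stochastic subgradient descent returns a point with expected suboptimality at most $1/n$ [Bub15, Section 6.1]. Markov's inequality completes the proof. ∎

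### 7.2 Proof of Lemma 7.1

Let $\mu_j=\mathbb Ew_j$. If $\Delta_j>\nu$, then $\mu_j>\nu$ and $\mathbb E[\sigma_jw_j]\ge\delta\mu_j$. Let $b=\lceil\log_2(1/\nu)\rceil$. Split these indices into $b$ buckets, each of the form $\mu_j\in(\mu/2,\mu]$. It suffices to bound the size of one bucket $J$.

**Smoothing.** Let $\rho=b^{-1/2}$, and let $\bar w(\sigma)$ be the expectation of $w$ at a $\rho$-correlated copy of $\sigma$. By convexity, $\bar w(\sigma)\in\mathcal W$. For $j\in J$,
$$\mathbb E[\sigma_j\bar w_j]=\rho\,\mathbb E[\sigma_jw_j]\ge\rho\delta\mu/2.$$
By Fact 3.3 and $0\le w_j\le1$,
$$\|\bar w_j\|_2\le\mu_j^{1/(1+\rho^2)}\le\mu_j\,\nu^{-\rho^2}\le2\mu.$$

**Magnifying.** Let $\lambda=\rho\delta/(8\mu)$. For each $\sigma$, some pseudo-expectation has $\tilde{\mathbb E}[f_j]=1-2\bar w_j(\sigma)$ for all $j$. Take the product of $i$ copies of it, and average over a Poisson variable $i$ of mean $\lambda/2$. This is Schoenberg's construction [Sch38]. It yields a pseudo-expectation of the same degree with
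$$\tilde{\mathbb E}[f_j]=z_j(\sigma):=e^{-\lambda\bar w_j(\sigma)}.$$
For $u\ge0$ we have $|1-e^{-u}-u|\le u^2/2$. So for $j\in J$,
$$-\mathbb E[\sigma_jz_j]=\mathbb E[\sigma_j(1-z_j)]\ge\frac{\lambda\rho\delta\mu}2-2\lambda^2\mu^2=\frac{\delta^2}{32b}.$$
Since $-\sigma$ is also uniform, summing over $J$ gives $\mathrm{Rad}_D(J)\ge\frac{\delta^2}{32b}|J|$. We have $b=O(\log n)$, so Fact 3.1 gives $|J|\le n(n/\ell)^{t/2-1}(\log n/\delta)^{O(1)}$. ∎

## A Proof of Lemma 3.2

**The case $\lceil t/2\rceil\le(k-1)/2$.** Split each tuple into two halves $I,J$, each of length at most $\lceil t/2\rceil$. The moments $\tilde{\mathbb E}[x_Ix_J]$ are inner products of unit vectors. By Grothendieck's inequality, we may replace these vectors by signs, chosen separately for the two halves, at the cost of a constant factor. There are at most $2n^{(k-1)/2}$ such signs. The maximal inequality for subgaussian variables then gives the bound $O(\sqrt{m\,n^{(k-1)/2}})$.

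**The case $t=k-1=2r+1$.** Write the tuples as $C=(u,I,J)$ with $I,J\in[n]^r$, and call $u$ the center of $C$. Let $E_C$ be the $n^r\times n^r$ matrix with a single $1$ in position $(I,J)$. Define
$$B=\sum_{C\ne C'\text{ with equal centers}}\sigma_C\sigma_{C'}\,E_C\otimes E_{C'}.$$
The Cauchy–Schwarz inequality for pseudo-expectations gives
$$\Big(\tilde{\mathbb E}\sum_C\sigma_Cx_ux_Ix_J\Big)^2\le n\sum_u\tilde{\mathbb E}\Big(\sum_{C\text{ with center }u}\sigma_Cx_Ix_J\Big)^2\le n\,\big(m+n^{2r}\|B\|\big).$$

Let $\Delta=m^2/n^{t}$, so that $\Delta\ge\log^2n$. With probability $1-n^{-k}$, the tuples have the following two properties, along with their analogues for right halves.

1. Each $(u,I)$ occurs $O(\log n)$ times. This holds because $m\le n^{r+1}$.
2. For all $I,I'$, there are $O(\Delta\log n)$ pairs $C\ne C'$ with equal centers and with left halves $I$ and $I'$.

To see (2), note that $O(m/n^r)$ tuples have left half $I$ or $I'$. Reveal their centers one at a time. Each repeats an earlier center with probability $O(m/n^{r+1})$, so by a Chernoff bound only $O(\Delta)$ of them do. By (1), each of these forms $O(\log n)$ pairs with earlier tuples. The exceptional event contributes at most $mn^{-k}\le1$ to the expectation.

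Now split the tuples uniformly at random into two sets $T_1$ and $T_2$. Then $B$ is four times the average, over the split, of
$$\sum_{C\in T_1}\sigma_C\,E_C\otimes A_{u(C)},\qquad\text{where }A_u=\sum_{C'\in T_2\text{ with center }u}\sigma_{C'}E_{C'}.$$
Given the split and the signs on $T_2$, this is a matrix Rademacher series. By (1) and Cauchy–Schwarz, $A_uA_u^\top$ is at most $O(\log n)$ times the diagonal matrix that counts the left halves occurring in $A_u$. The same holds for $A_u^\top A_u$ and right halves. By (2), the matrix variance of the series is therefore $O(\Delta\log^2n)$.

The matrix Khintchine inequality [Tro15, Theorem 4.1.1] bounds the expected norm of such a series by the square root of its variance times $O(\log n)$. Hence $\mathbb E\|B\|=O(\sqrt\Delta\,\log^{3/2}n)$. Since $n^{2r+1}\sqrt\Delta=m\,n^{t/2}$ and $t\ge3$, Jensen's inequality gives
$$\mathbb E\,\mathrm{Rad}_{2k}(J)=O\big(\sqrt{m\,n^{t/2}}\,\log n\big).\qquad∎$$
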